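\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\FT}{\mathcal F}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Mc}{\mathcal M}

\title{Long-term Causal Inference Under Persistent Confounding\\ from a Single Event Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many long-term outcomes record whether an absorbing event has occurred by a distant date. We ask when the effect of a treatment on such an outcome can be learned from a short experiment and a long observational study with a persistent unobserved confounder. Past outcomes cannot serve as proxies here, because all survivors have the same history. We assume instead that, on some unknown time scale, the characteristic function of the event time given the confounder is $O(e^{-\omega(|\xi|)})$ for a concave $\omega$. The confounder may have any dimension and distribution, and hazards need not be proportional. We prove that, however short the experiment, the effect is identified if and only if $\int_1^\infty\omega(\xi)\xi^{-2}d\xi=\infty$. When $\omega(\xi)=b\xi$ and the horizon lies a distance $\ell$ beyond the end of the experiment on that scale, the local minimax rate has exponent $\pi^{-1}\arcsin(e^{-\pi\ell/(2b)})$. One estimator attains this exponent at every distribution, although neither the time scale nor $\ell/b$ is identified.
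\end{abstract}

\section{Introduction}

Decisions about a treatment often depend on whether it delays or hastens an event that happens once. Health agencies care about ten-year survival, subscription services about eventual cancellation, and labor ministries about whether trainees have found a job several years later. Experiments usually end long before these questions are settled. Registries follow people for long enough, but the people in them chose their own treatment.

Imbens, Kallus, Mao and Wang \cite{IKMW} show how to combine the two sources when the confounder is \emph{persistent}, so that it acts on early and late outcomes alike. They cut a Markov sequence of short-term outcomes into three groups, condition on the middle group, and use the outer two as proxies for the confounder. Disease progression is one of their motivating examples. Yet the simplest Markov sequence, the indicator of still being alive, is outside their theory. A unit that is alive in the middle period was alive in the first, so the first group says nothing about its type.

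In this paper, we ask what identifies the long-term effect in this case, and how accurately it can be estimated. The answer depends on the randomness that remains in the event time once the confounder is fixed. If that randomness is smooth enough on some time scale, the confounder cannot stay dormant during the experiment and act afterwards. The time scale itself is arbitrary, so the treatment effect may jump, fade or change sign after the experiment ends. The observational study shows how far the event process has advanced by the horizon, and the experiment shows how to correct it for selection.

We make three contributions.
\begin{itemize}
\item We find the exact amount of smoothness that identification requires (Theorem~\ref{thm:id}). Mixed proportional hazards, proportional odds and progressive multi-state models all have enough, and the analyst need not know which of them holds. Below the threshold, identification fails even with a known time scale and a known noise law.
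\item We determine the optimal exponent of the convergence rate (Theorems~\ref{thm:up} and~\ref{thm:low}). The lower bound holds when the time scale is known, and the upper bound holds when it is not. Ignorance of the time scale therefore costs nothing in the exponent.
\item We give confidence intervals with finite-sample coverage and polynomially small length (Theorem~\ref{thm:ci}), and we bound the loss from inspecting the experiment at only finitely many dates.
\end{itemize}

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:setup} describes the model. Sections~\ref{sec:id} and~\ref{sec:est} treat identification and estimation. Extensions are in Section~\ref{sec:ext}, closed-form illustrations in Section~\ref{sec:num}, and conclusions in Section~\ref{sec:con}. The appendix contains the proofs.

\section{Related Literature}\label{sec:lit}

\subsection{Combining Experiments with Observational Data}

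Long-term effects have been identified through surrogacy \cite{ACIK}, latent unconfoundedness \cite{ACI}, equality of short-term and long-term confounding \cite{Gh}, and proxies \cite{IKMW,Gh,HC}. Chen and Xie \cite{CX} study efficiency in the proxy model, Kawato \cite{Ka} lets the experiment measure the confounder, and Obradovi\'c \cite{Ob} derives bounds. We have no proxy or measurement of the confounder, and latent unconfoundedness generally fails in our model. Methods that extend trial survival curves with external data are reviewed in \cite{Ja}. They rest on an assumed relation between the hazards of the two populations.

\subsection{Duration Models}

Classical results use covariates to identify the components of a duration model \cite{ER,Ri}, and analytic continuation of Laplace transforms is a familiar step in that literature \cite{AV}. We use no covariates, and the components of our model remain unidentified. Our device of plotting one distribution function against another comes from changes-in-changes \cite{AI}. Our target, however, lies outside the range on which that plot is observed, where changes-in-changes gives only bounds. Deaner and Ku \cite{DK} handle absorbing outcomes by restricting group-level hazards, which we leave free of any parametric relation.

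\subsection{Analytic Continuation}

The integral in our criterion is the classical criterion for quasi-analyticity \cite{In,Ko}, and smoothness classes of this kind are known to be stable under inversion \cite{Kom}. Our identification proof is a direct version of these ideas.

The closest quantitative result is due to Brown and Grabovsky \cite{BG}. They show that a completely monotone function known to precision $\epsilon$ on $[0,1]$ is determined at $x>1$ to precision $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. Trefethen \cite{Tr} studies the related problem in a strip. The arcsine exponent for a function of a \emph{known} argument is thus not ours. In our problem the argument is unobserved, and one unknown function is seen only through the inverse of another. That inverse may have branch points. Our main technical step, Lemma~\ref{lem:local}, shows that the exponent is nevertheless unchanged.

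We pass from stability to statistical rates in the manner of \cite{DL}, and adapt by intersecting intervals, as in \cite{GN}.

\section{Problem Setup}\label{sec:setup}

Let $A\in\{0,1\}$ be the treatment and let $U$ be an unobserved confounder of any dimension. The potential event times are $D(0),D(1)\in(0,\infty)$, and $D=D(A)$. Write $S_t(a)=1\{D(a)>t\}$. An experimental sample ($G=E$) records $A$ and the path $S_t=S_t(A)$ up to time $T$. An observational sample ($G=O$) records them up to a horizon $H>T$. The long-term outcome is $Y(a)=S_H(a)$, and the target is
\[
\tau=\mu(1)-\mu(0),\qquad \mu(a)=\Pb(D(a)>H\mid G=O).
\]
The two samples are independent and each is i.i.d. Their sizes sum to $n$, and their ratio has a limit in $(0,\infty)$. Covariates are deferred to Section~\ref{sec:ext}.

\subsection{Assumptions on the Two Samples}

We maintain the basic conditions of \cite[Assumptions 1--3]{IKMW}.

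\begin{assumption}[Data Combination]\label{as:data}
For $a\in\{0,1\}$:
\begin{enumerate}
\item $D(a)\perp A\mid U,G=O$, and $0<\Pb(A=1\mid U,G=O)<1$ almost surely;
\item $(D(a),U)\perp A\mid G=E$, and $0<\Pb(A=1\mid G=E)<1$;
\item $((S_t(a))_{t\le T},U)\perp G$.
\end{enumerate}
\end{assumption}

\subsection{Why the Short-term Outcomes Are Not Proxies}

Cut $[0,T]$ at $t_1<t_2$, and in this subsection let $S_1,S_2,S_3$ denote the three pieces of the path. If $D>t_2$, then $S_1$ is constant. If $D\le t_2$, then $(S_3,Y)$ is constant. The sequential condition of \cite[Assumption 4]{IKMW} therefore holds automatically. But a constant cannot be complete for $U$, so their Assumption 5 fails unless all survivors have the same type.

Among survivors in arm $a$, their observable bridge equation becomes the single restriction
\[
\E[Y-h(S_3)\mid D>t_2,A=a,G=O]=0 .
\]
If the law of $S_3$ among these survivors differs between the samples, we can add to $h$ any multiple of a function with mean zero in one sample and nonzero mean in the other. The bridge formula then returns any real number.

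\subsection{A Common Clock}

Call $\omega:[0,\infty)\to[0,\infty)$ a \emph{weight} if it is continuous, concave and increasing, $\omega(0)=0$, and $\omega(\xi)/\log\xi\to\infty$. Call an increasing homeomorphism $g:(0,\infty)\to\R$ a \emph{clock}.

\begin{assumption}[Common Clock]\label{as:clock}
For each $a$ there are a clock $g_a$ and a constant $B$ such that, given $U$ and $G=O$, the variable $g_a(D(a))$ has a positive continuous density and
\[
\bigl|\E[e^{i\xi g_a(D(a))}\mid U,G=O]\bigr|\le Be^{-\omega(|\xi|)}\qquad\text{for all }\xi\in\R .
\]
\end{assumption}

The clocks and $B$ are unknown. The clocks need not be smooth, and the two arms are unrelated. The assumption says that abrupt changes in the hazard are shared by all types within an arm. Since a clock can be rescaled, all linear weights $\omega(\xi)=b\xi$ define the same model.

\begin{example}[Transformation Models]\label{ex:trans}
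Let $V_a$ be any real function of $U$, and suppose
\begin{equation}\label{eq:trans}
g_a(D(a))=V_a+\varepsilon ,
\end{equation}
where $\varepsilon$ is independent of $(U,A,G)$ and has a positive continuous density $f$ with characteristic function $\chi$. Assumption~\ref{as:clock} holds if $|\chi(\xi)|\le Be^{-\omega(|\xi|)}$, whatever the law of $V_a$.

If $e^\varepsilon$ is standard exponential, this is the mixed proportional hazards model with cumulative baseline hazard $e^{g_a}$ and frailty $e^{-V_a}$. Here $\chi(\xi)=\Gamma(1+i\xi)$, so $\omega(\xi)=b\xi$ works for every $b<\pi/2$. Logistic noise gives proportional odds, with $\chi(\xi)=\pi\xi/\sinh\pi\xi$ and any $b<\pi$. Normal noise allows every $b$.
\end{example}

\begin{example}[Progressive Disease]\label{ex:multi}
Suppose that, given $U$, a patient follows a Markov chain that reaches death after at most $p$ transitions. Each intensity is an arbitrary function of $(a,U)$ times a common baseline with integral $\Lambda_a(t)$, and $g_a=\log\Lambda_a$ is a clock. Given $U$ and the states visited, $\Lambda_a(D(a))=\sum_{i\le k}c_iE_i$ with $k\le p$ and independent standard exponentials $E_i$. The total $\sum_iE_i$ is independent of the proportions $E_i/\sum_jE_j$. Hence the conditional characteristic function of $g_a(D(a))$ is bounded by $\max_{k\le p}|\Gamma(k+i\xi)|/\Gamma(k)$, and Assumption~\ref{as:clock} holds for every $b<\pi/2$. Here $U$ is multidimensional and the survival curves of different types may cross.
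\end{example}

\section{Identification}\label{sec:id}

Fix an arm $a$ and drop it from the notation. Shift the clock so that $g(T)=0$, and put $\ell=g(H)>0$. Let $K_O$ be the distribution function of $g(D(a))$ given $A=a,G=O$, and let $K_E$ be its distribution function given $G=O$ alone. Both are mixtures over $U$. So both have positive continuous densities, and their characteristic functions obey the bound in Assumption~\ref{as:clock}.

Write $F_G(t)=\Pb(D\le t\mid A=a,G)$. By Assumption~\ref{as:data}, the data reveal
\[
F_O=K_O\circ g\ \text{ on }(0,H],\qquad F_E=K_E\circ g\ \text{ on }(0,T].
\]
The clock cancels from the \emph{link} $\varphi=K_E\circ K_O^{-1}$:
\begin{equation}\label{eq:link}
F_E(t)=\varphi(F_O(t))\quad(t\le T),\qquad \mu(a)=1-\varphi(F_O(H)).
\end{equation}
Thus $\varphi$ is observed on $(0,F_O(T)]$ and is needed at the larger point $F_O(H)$.

\begin{theorem}[Identification Threshold]\label{thm:id}
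Fix a weight $\omega$ and any $0<T<H$. The effect $\tau$ is identified under Assumptions~\ref{as:data} and~\ref{as:clock} if and only if
\begin{equation}\label{eq:div}
\int_1^\infty\frac{\omega(\xi)}{\xi^2}\,d\xi=\infty .
\end{equation}
In that case both counterfactual survival curves are identified on all of $(0,H]$.
\end{theorem}

Theorem~\ref{thm:id} covers the three noise laws of Example~\ref{ex:trans} and all of Example~\ref{ex:multi} within one model. It does not require analytic densities: a weight that grows like $\xi/(\log\xi)^p$, with $p\ge0$, identifies $\tau$ exactly when $p\le1$. The observational sample is essential. With the experiment alone, changing the clock after $T$ moves $\mu(a)$ over the whole interval $(0,1-F_E(T))$.

The failure below the threshold is not caused by our ignorance of the clock or of the noise law.

\begin{proposition}[Failure with Known Noise]\label{prop:fail}
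Suppose the integral in \eqref{eq:div} converges. Let $\chi$ be locally Lipschitz away from $0$, with
\[
|\chi(\xi)|\ge ce^{-\omega(|\xi|)},\qquad|\xi\chi'(\xi)|\le C(1+|\xi|)
\]
for some $c,C>0$. For any clock, there are two distributions satisfying Assumption~\ref{as:data} and \eqref{eq:trans}, with this clock and this noise, that have the same observed law and different values of $\tau$. One of them has no confounding.
\end{proposition}

For example, symmetric stable noise of index $\alpha$ identifies $\tau$ if and only if $\alpha\ge1$. Logistic noise identifies $\tau$, while Laplace noise does not.

\begin{remark}[The Clock Is Not Identified]\label{rem:clock}
Take proportional hazards with frailty $W$ and cumulative baseline hazard $\Lambda$. Let $Z$ be an independent positive stable variable with $\E e^{-xZ}=e^{-x^\alpha}$, where $0<\alpha<1$. Replacing $(W,\Lambda)$ by $(W^{1/\alpha}Z,\Lambda^{1/\alpha})$ changes neither the data nor $\tau$, but turns $\ell$ into $\ell/\alpha$. This is a well-known indeterminacy; see \cite{Ri}. So we cannot estimate the clock first and then extrapolate.
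\end{remark}

\section{Estimation and Inference}\label{sec:est}

We now take $\omega(\xi)=b\xi$. We estimate one mean $\mu(a)$ at a time, and results for $\tau$ follow by subtraction.

Let $\Ac(b,B)$ be the set of triples $M=(K_O,K_E,g)$ in which $g$ is a clock with $g(T)=0$, and $K_O,K_E$ have positive continuous densities and characteristic functions bounded by $Be^{-b|\xi|}$. Each triple determines $F_O$, $F_E$, $\ell$ and $\mu(M)=1-K_E(\ell)$. We compare triples through their observable parts:
\[
d(M,\tilde M)=\max\Bigl\{\sup_{t\le H}|F_O(t)-\tilde F_O(t)|,\ \sup_{t\le T}|F_E(t)-\tilde F_E(t)|\Bigr\}.
\]
We write $d(M,\hat F)$ for the same distance to the two empirical distribution functions.

For inference we use the increasing classes
\[
\Mc_j=\{M\in\Ac(1/j,j):\ \ell\le j,\ K_O'\ge1/j\text{ on }[-1,\ell]\},\qquad j=1,2,\dots
\]
Every triple in every $\Ac(b,B)$ belongs to one of them. The index $j$ acts as a sensitivity parameter.

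\begin{theorem}[Confidence Interval]\label{thm:ci}
Let $n_a$ be the smaller of the two sample sizes in arm $a$, and put $\hat\epsilon=\{\log(4/\alpha)/(2n_a)\}^{1/2}$. Let $\mathrm{CI}_j$ be the convex hull of
\[
\{\mu(M):M\in\Mc_j,\ d(M,\hat F)\le\hat\epsilon\}.
\]
If the true triple is in $\Mc_j$, then $\mathrm{CI}_j$ contains $\mu(a)$ with probability at least $1-\alpha$. Its length is at most $C\hat\epsilon^{\,\gamma}$, where $C$ and $\gamma>0$ depend only on $j$.
\end{theorem}

The exponent in Theorem~\ref{thm:ci} is uniform over the class but is not claimed to be sharp. To describe the sharp exponent, define
\[
\theta(r)=\frac1\pi\arcsin\bigl(e^{-\pi r/2}\bigr).
\]
For $M^*\in\Ac(b,B)$, define the neighborhood
\[
N_\delta(M^*)=\{M\in\Ac(b,B):\|K_O-K_O^*\|_\infty+|\ell-\ell^*|<\delta\}.
\]
It places no further restriction on $K_E$ or on the shape of the clock.

\begin{theorem}[Rate of Convergence]\label{thm:up}
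\leavevmode
\begin{enumerate}
\item There is an estimator $\hat\mu$, depending only on the data, with the following property. For all $b,B,\eta>0$ and every true triple in $\Ac(b,B)$,
\[
\Pb\bigl(|\hat\mu-\mu(a)|\le n^{-\theta(\ell/b)+\eta}\bigr)\to1 .
\]
\item For every $M^*\in\Ac(b,B)$ and $\eta>0$, there are $\delta>0$ and an estimator whose error is at most $n^{-\theta(\ell^*/b)+\eta}$ with probability tending to one uniformly over $N_\delta(M^*)$. Here the treatment shares are held fixed.
\end{enumerate}
\end{theorem}

Several triples may describe the same distribution, as in Remark~\ref{rem:clock}. Part 1 applies to each of them, so the estimator benefits from the most favorable one.

We prove the matching lower bound in a much smaller model. Say that the noise in \eqref{eq:trans} has \emph{width} $b$ if $\chi$ is twice continuously differentiable, has no zeros, and satisfies
\[
\chi(\xi)=O(e^{-b_1|\xi|}),\qquad(1/\chi)^{(i)}(\xi)=O(e^{b_2|\xi|})\quad(i=0,1,2)
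\]
whenever $b_1<b<b_2$. By Stirling's formula and Cauchy's estimates, the proportional hazards noise has width $\pi/2$ and logistic noise has width $\pi$.

Fix such a noise, a clock, and the treatment shares. Let $U=V_a$, and give $D(1-a)$ a fixed law independent of everything else. For $\Xi>1$, let $\mathcal P_\Xi$ be the set of pairs $(\nu_0,\nu_1)$ of laws of $V_a$, given $A=0$ and $A=1$ in the observational population, such that $\Xi^{-1}\nu_1\le\nu_0\le\Xi\nu_1$. This is a complete metric space under total variation.

\begin{theorem}[Optimality]\label{thm:low}
Let $\theta=\theta(\ell/b)$.
\begin{enumerate}
\item For every nonempty open set $\mathcal O\subset\mathcal P_\Xi$ and every $\eta>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\mu}\ \sup_{\mathcal O}\ \Pb\bigl(|\hat\mu-\mu(a)|>n^{-\theta-\eta}\bigr)\ge\tfrac12 .
\]
\item For any sequence of estimators, the points of $\mathcal P_\Xi$ at which its error is $O_{\Pb}(n^{-\theta-\eta})$ for some $\eta>0$ form a meagre set.
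\end{enumerate}
\end{theorem}

Since $\mu(1-a)$ is fixed, the same bounds hold for $\tau$. Together with part 2 of Theorem~\ref{thm:up}, part 1 shows that the minimax exponent over a ball around \emph{any} point of $\mathcal P_\Xi$ tends to $\theta$ as the ball shrinks. Part 2 shows that the pointwise exponent can be improved only on an exceptional set. The lower bound holds for arbitrarily weak confounding, since $\Xi$ may be arbitrarily close to one. Its proof leaves the observational law unchanged, so a larger registry does not help.

\begin{remark}[What Is Not Claimed]
We determine the exponent, but not logarithmic factors or the global minimax exponent over $\Mc_j$. The adaptive estimator is built from a countable cover of the model. It shows that the rate is attainable and is not offered as an algorithm.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Covariates and Censoring}

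If Assumptions~\ref{as:data} and~\ref{as:clock} hold given covariates $X$, and the experiment covers the observational covariate values, then Theorem~\ref{thm:id} applies at each value of $X$. The clock may depend on $X$. The proof of part 1 of Theorem~\ref{thm:up} uses the data only through $d(M,\hat F)=O_\Pb(n^{-1/2})$. It therefore also applies to Kaplan--Meier estimates under independent censoring, provided complete follow-up has positive probability.

\subsection{Finitely Many Inspection Dates}

Exact event times are needed for point identification, but the loss from coarse follow-up decays quickly.

\begin{proposition}[Coarse Follow-up]\label{prop:coarse}
Suppose the experiment records status only at $t_1<\dots<t_m\le T$. Then $\mu(a)$ is not identified, even in $\mathcal P_\Xi$. However, let $M,\tilde M\in\Mc_j$ have the same observed law, and suppose $F_O(t_1)\ge F_O(T)-1/j$. Then
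\[
|\mu(M)-\mu(\tilde M)|\le Cq^m,
\]
where $C$ and $q<1$ depend only on $j$.
\end{proposition}

\section{Numerical Illustrations}\label{sec:num}

\subsection{A treatment with no effect}

Consider proportional hazards with the same cumulative baseline hazard in both arms, where $\Lambda(T)=1$ and $\Lambda(H)=3$. Half of the observational population is treated. Frailty is standard exponential among the treated, and gamma with shape $2$ and scale $1$ among the controls. The observational survival curves are $(1+\Lambda)^{-1}$ and $(1+\Lambda)^{-2}$, so the naive contrast is $3/16$.

Latent unconfoundedness \cite{ACI} multiplies the experimental survival probability at $T$, which is $3/8$, by the observational probability of surviving from $T$ to $H$. It gives $\frac38(\frac12-\frac14)=\frac3{32}$.

In terms of observational survival $s$, the links satisfy $1-\varphi(1-s)=(s+s^2)/2$ in the treated arm and $1-\varphi(1-s)=(\sqrt s+s)/2$ in the control arm. Evaluating them at $s=1/4$ and $s=1/16$ gives $5/32$ in both arms, and hence the correct value $\tau=0$.

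\subsection{The value of longer follow-up}

Table~\ref{tab} evaluates the exponent in terms of $\rho=e^{-\ell}$. Under proportional hazards, $\rho$ is the share of the cumulative baseline hazard covered by the experiment. Covering half gives the exponent $1/6$, and covering nine tenths still gives only about $0.356$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Model & width & exponent & $\rho=1/4$ & $\rho=1/2$ & $\rho=3/4$\\
\midrule
Proportional hazards & $\pi/2$ & $\pi^{-1}\arcsin\rho$ & 0.080 & 0.167 & 0.270\\
Proportional odds & $\pi$ & $\pi^{-1}\arcsin\sqrt\rho$ & 0.167 & 0.250 & 0.333\\
Normal noise & $\infty$ & $1/2$ & 0.500 & 0.500 & 0.500\\
\bottomrule
\end{tabular}
\caption{Exponents when the law of the confounder is unrestricted. The last row follows from Theorem~\ref{thm:up} by letting $b\to\infty$.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:con}

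An absorbing outcome supplies no usable proxies for a persistent confounder, but the timing of the event can replace them. In the common clock model, one integral decides whether the long-term effect is identified, and the ratio $\ell/b$ decides how fast it can be learned. Noise laws that look alike, such as the logistic and the Laplace, fall on opposite sides of the threshold. An analyst who extrapolates a trial in this way should therefore state the smoothness being assumed. A practical estimator that attains the exponent remains to be found.

\appendix
\section{Proofs}

We begin with two facts from complex analysis and then follow the order of the main text. Neighborhoods of real intervals are open and taken in $\mathbb C$. We write $\FT\psi(\xi)=\int e^{i\xi x}\psi(x)\,dx$. Positive constants $c,C$ may change from line to line.

\subsection{Supporting Lemmas}

The first lemma is the two-constants theorem \cite[Section 4.3]{Ra}, with harmonic measure written as a hitting probability.

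\begin{lemma}\label{lem:two}
Let $\Omega\subset\mathbb C$ be bounded and open, and let $I\subset\Omega$ be a compact segment. Let $u(z)$ be the probability that planar Brownian motion started at $z$ hits $I$ before leaving $\Omega$. If $\Delta$ is holomorphic with $|\Delta|\le1$ on $\Omega$ and $|\Delta|\le\epsilon\le1$ on $I$, then $|\Delta(z)|\le\epsilon^{u(z)}$.
\end{lemma}

\begin{lemma}\label{lem:inv}
Let $K$ be holomorphic on the $r$-neighborhood of a compact real interval $J'$ and real at real points. Suppose $K'\ge\kappa>0$ on $J'$ and $|K''|\le\kappa/(2r)$ on the neighborhood. Then $K^{-1}$ extends holomorphically to the $\kappa r/2$-neighborhood of $K(J')$. The extension is real at real points and takes values in the $r$-neighborhood of $J'$.
\end{lemma}

\begin{proof}
Let $x\in J'$. On the disc $|y-x|<r$ we have $|K'(y)-K'(x)|\le\kappa/2$, so $K$ is injective there. If $|v-K(x)|<\kappa r/2$, then $y\mapsto y-(K(y)-v)/K'(x)$ is a $\frac12$-contraction of the closed disc of radius $2|v-K(x)|/\kappa$ about $x$. Its fixed point defines a holomorphic local inverse, which is real for real $v$. Since $K$ is increasing at the real points of its domain, two local inverses agree at the real points of their common domain, and hence on all of it.
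\end{proof}

\subsection{Proofs for Section~\ref{sec:id}}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Ingham's theorem \cite{In} states the following. If $\vartheta$ decreases to zero and $\int_1^\infty\vartheta(\xi)\xi^{-1}d\xi<\infty$, then every interval supports a nonzero continuous function whose Fourier transform is $O(e^{-|\xi|\vartheta(|\xi|)})$. Apply it with $\vartheta(\xi)=3\omega(\xi)/\xi$ and an interval shorter than $\ell/2$. Taking a real or imaginary part, we get a real function $\psi_0$. Let $\psi$ be a translate of $\psi_0*\psi_0$ with $\psi(\ell)\ne0$. Then $\psi$ is smooth, vanishes on $(-\infty,0]$, and satisfies
\[
|\FT\psi(\xi)|+|(\FT\psi)'(\xi)|\le Ce^{-3\omega(|\xi|)} .
\]

Define the real function $m$ by $\FT m=-i\xi\,\FT\psi/\chi$. The conditions on $\chi$ give
\[
|\FT m(\xi)|+|(\FT m)'(\xi)|\le C(1+|\xi|)e^{-\omega(|\xi|)} .
\]
By Plancherel's theorem $(1+|v|)m(v)$ is square integrable, so $m$ is integrable. Moreover $\int m=0$ and $f*m=\psi'$.

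Take $U=V_a$ and $V_{1-a}=0$, and let $p=|m|/\|m\|_1$. In the first distribution, $U$ has density $p$ in both observational arms. In the second, its density in arm $1-a$ is $p+\delta m$, where $0<\delta\|m\|_1<1$. In each case the experiment samples from the resulting population. Assumption~\ref{as:data} holds for both, and their observational laws coincide. Their functions $K_E$ differ by $\delta\,\Pb(A=1-a\mid G=O)\,\psi$, which vanishes on $(-\infty,0]$ but not at $\ell$. So the experimental laws coincide and $\mu(a)$ differs, while $\mu(1-a)$ is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\emph{Necessity.} Suppose the integral converges, and put $\chi(\xi)=e^{-\omega(|\xi|)}$. This function is strictly convex on $(0,\infty)$, so it is a characteristic function by P\'olya's criterion. Its density is continuous, positive at $0$, and elsewhere equals
\[
\frac1{\pi x^2}\int_{(0,\infty)}(1-\cos\xi x)\,d\chi'(\xi)>0 .
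\]
Concavity gives $|\xi\chi'|\le\omega e^{-\omega}\le1$. Proposition~\ref{prop:fail} applies, and both of its distributions satisfy Assumption~\ref{as:clock}.

\emph{Sufficiency.} Put $v_T=F_O(T)$ and $J=[v_T/2,F_O(H)]\subset(0,1)$. For $s\ge1$ define $R(s)$ by $\omega(R(s))=2s$, and put $y(s)=s/R(s)$. By concavity, $y$ is nonincreasing. Also
\[
\int_{R(3^i)}^{R(3^{i+1})}\frac{\omega(\xi)}{\xi^2}\,d\xi\le\frac{2\cdot3^{i+1}}{R(3^i)}=6y(3^i),
\]
so \eqref{eq:div} implies $\sum_iy(3^i)=\infty$.

\textbf{Step I: approximating the link.} We show that for all large $s$ there is a function $\varphi_s$, holomorphic and bounded by $C$ on the $cy(s)$-neighborhood of $J$, with $|\varphi_s-\varphi|\le Ce^{-s}$ on $J$. The constants do not depend on $s$.

For $G\in\{O,E\}$, let $K_{G,s}$ be the entire function with $K_{G,s}(0)=K_G(0)$ and
\[
K_{G,s}'(z)=\frac1{2\pi}\int_{-R(s)}^{R(s)}e^{-i\xi z}\,\FT(K_G')(\xi)\,d\xi .
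\]
It is real on $\R$. Put $C_1=B\int(1+|\xi|)e^{-\omega(|\xi|)/2}d\xi<\infty$. For $|\xi|\le R(s)$, concavity gives $|\xi|y(s)\le\omega(|\xi|)/2$. Hence $|K_{G,s}'|$ and $|K_{G,s}''|$ are at most $C_1$ on the strip $|\operatorname{Im}z|\le y(s)$. The omitted frequencies satisfy $e^{-\omega}\le e^{-s}e^{-\omega/2}$, so $|K_{G,s}'-K_G'|\le C_1e^{-s}$ on $\R$.

Choose a compact interval $J'$ such that $J$ lies in the interior of $K_O(J')$, and let $2\kappa=\min_{J'}K_O'$. For large $s$ we have $|K_{G,s}-K_G|\le Ce^{-s}$ and $K_{O,s}'\ge\kappa$ on $J'$, and $K_{O,s}(J')\supset J$. Apply Lemma~\ref{lem:inv} with $r=\min\{y(s),\kappa/(2C_1)\}$. As $y$ is bounded, $r\ge cy(s)$. Thus $\varphi_s=K_{E,s}\circ K_{O,s}^{-1}$ is holomorphic and bounded on the required neighborhood. On $J$ we have $|K_{O,s}^{-1}-K_O^{-1}|\le Ce^{-s}$, which gives the error bound.

\textbf{Step II: propagating equality.} Take two distributions with the same observed law, and let $\varphi,\tilde\varphi$ be their links. Let $\Delta$ be $\varphi-\tilde\varphi$ divided by a large constant. By \eqref{eq:link}, $\Delta=0$ on $[v_T/2,v_T]$. By Step I, for large $s$ there is $\Delta_s$, holomorphic and bounded by $1$ on the $c_1y(s)$-neighborhood of $J$, with $|\Delta_s-\Delta|\le e^{-s}$ on $J$. Decrease $c_1$ so that $c_1y(1)\le v_T$.

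Fix $c_0\in(0,1)$ such that Brownian motion from any point of $[0,c_0]$ hits $[-\frac12,0]$ before leaving the unit disc with probability at least $\frac12$. This is possible because the endpoint of a segment is a regular point.

Suppose $|\Delta|\le e^{-s}$ on $[v_T/2,v]$ for some $v\in[v_T,F_O(H)]$. Then $|\Delta_s|\le2e^{-s}$ there. Lemma~\ref{lem:two}, on the disc of radius $c_1y(s)$ about $v$, gives $|\Delta_s|\le\sqrt2e^{-s/2}$ on $[v,v+c_0c_1y(s)]$. For large $s$ it follows that
\[
|\Delta|\le\sqrt2e^{-s/2}+e^{-s}\le e^{-s/3}\qquad\text{on }J\cap[v_T/2,\ v+c_0c_1y(s)].
\]
Fix a large integer $j$, and choose $N$ with $c_0c_1\sum_{i=j}^Ny(3^i)\ge1$. Starting from $v=v_T$, apply this implication with $s=3^N,3^{N-1},\dots,3^j$ in turn. We obtain $|\Delta|\le\exp(-3^{j-1})$ on all of $J$. Letting $j\to\infty$ gives $\varphi=\tilde\varphi$ on $J$. Hence $\Pb(D(a)>t\mid G=O)=1-\varphi(F_O(t))$ is identified for every $t\le H$.
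\end{proof}

\subsection{Proofs for Section~\ref{sec:est}}

By Fourier inversion, the distribution functions in $\Ac(b,B)$ extend holomorphically to $\Sigma_b=\{|\operatorname{Im}z|<b\}$. On any narrower strip, they and their first two derivatives are bounded uniformly over $\Ac(b,B)$.

\begin{lemma}[Uniform Stability]\label{lem:global}
There are $C,\gamma>0$, depending only on $j$, such that $|\mu(M)-\mu(\tilde M)|\le C\,d(M,\tilde M)^\gamma$ for all $M,\tilde M\in\Mc_j$.
\end{lemma}

\begin{proof}
Put $I=[F_O(T)-1/j,F_O(T)]$ and $J=[F_O(T)-1/j,F_O(H)]$, so that $J\subset K_O([-1,\ell])$. By Lemma~\ref{lem:inv}, there is $s>0$ depending only on $j$ such that $\varphi$ is holomorphic and bounded by $C$ on the $4s$-neighborhood of $J$. The corresponding statement holds for $\tilde M$.

Write $d=d(M,\tilde M)$. The claim is trivial for $d>s$. If $d\le s$, then $\tilde\varphi$ is holomorphic and bounded on the $3s$-neighborhood of $J$. It is therefore Lipschitz on the $2s$-neighborhood, which we call $\Omega$. For $v=F_O(t)\in I$, equation \eqref{eq:link} gives
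\begin{equation}\label{eq:in}
|\varphi(v)-\tilde\varphi(v)|\le|F_E(t)-\tilde F_E(t)|+|\tilde\varphi(\tilde F_O(t))-\tilde\varphi(F_O(t))|\le Cd .
\end{equation}
In the same way,
\begin{equation}\label{eq:out}
|\mu(M)-\mu(\tilde M)|\le|(\varphi-\tilde\varphi)(F_O(H))|+Cd .
\end{equation}
The interval $I$ has length $1/j$ and $J$ has length at most one. By Harnack's inequality, Brownian motion from $F_O(H)$ hits $I$ before leaving $\Omega$ with probability at least some $\gamma>0$ depending only on $j$. Lemma~\ref{lem:two} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
An empirical distribution function based on $k$ observations has uniform error above $\epsilon$ with probability at most $2e^{-2k\epsilon^2}$ \cite{Ma}. Conditioning on the arm sizes, the true triple satisfies $d(M,\hat F)\le\hat\epsilon$ with probability at least $1-\alpha$. Any two triples used in $\mathrm{CI}_j$ are within $2\hat\epsilon$ of each other, so Lemma~\ref{lem:global} bounds the length.
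\end{proof}

Lemma~\ref{lem:global} uses only a thin region on which $K_O$ is invertible. On the full strip, $K_O$ may be far from injective. To use that strip, we solve $\tilde K_O(\sigma(z))=K_O(z)$ for a map $\sigma$ near the identity. This fails only near critical points of $K_O$, and Brownian motion misses those points.

\begin{lemma}[Sharp Local Stability]\label{lem:local}
Let $M^*\in\Ac(b,B)$ and $0<\gamma<2\theta(\ell^*/b)$. There are $\delta,C>0$ such that
\[
|\mu(M)-\mu(\tilde M)|\le C\,d(M,\tilde M)^\gamma\qquad\text{for all }M,\tilde M\in N_\delta(M^*).
\]
Moreover, $N_\delta(M^*)\subset\Mc_j$ for some $j$.
\end{lemma}

\begin{proof}
Write $K^*=K_O^*$. By Vitali's theorem, taking $\delta$ small makes $K_O$ and $K_O'$ uniformly close to $K^*$ and $K^{*\prime}$ on any given compact subset of $\Sigma_b$. This proves the last assertion.

\textbf{Step I: choosing a domain.} The map $w=e^{\pi z/(2b)}$ sends $\Sigma_b$ onto the right half-plane and $(-\infty,0]$ onto $(0,1]$. The function $\frac2\pi\operatorname{Re}\arcsin(1/w)$ is bounded and harmonic off this slit. It equals $1$ on the slit and $0$ on the imaginary axis. Hence Brownian motion from $\ell^*$ hits $(-\infty,0]$ before leaving $\Sigma_b$ with probability $2\theta(\ell^*/b)$.

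Let $Z$ be the zero set of $K^{*\prime}$ in $\Sigma_b$. It is discrete and does not meet $\R$, and Brownian motion almost surely avoids it. On the hitting event, the path up to the hitting time is therefore almost surely a compact subset of $\Sigma_b\setminus Z$. By monotone convergence, we can choose $I=[-x_0,0]$ and an open set $\Omega\supset I\cup\{\ell^*\}$, with compact closure in $\Sigma_b\setminus Z$, such that the function $u$ of Lemma~\ref{lem:two} satisfies $u(\ell^*)>\gamma$. As $u$ is continuous near $\ell^*$, we have $u(\ell)>\gamma$ throughout $N_\delta(M^*)$ for small $\delta$.

\textbf{Step II: aligning the clocks.} Let $\kappa=\min_{\bar\Omega}|K^{*\prime}|>0$. Choose $r>0$ such that the closed $r$-neighborhood $\Omega_r$ of $\bar\Omega$ lies in $\Sigma_b$, and
\[
|K^{*\prime}(y)-K^{*\prime}(z)|\le\kappa/4\qquad\text{for }z\in\bar\Omega,\ |y-z|\le r .
\]
For small $\delta$, all $M,\tilde M\in N_\delta(M^*)$ satisfy $|\tilde K_O'-K^{*\prime}|\le\kappa/4$ and $|K_O-\tilde K_O|\le\kappa r/2$ on $\Omega_r$. Then, for each $z\in\Omega$, the map
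\[
y\mapsto y-\frac{\tilde K_O(y)-K_O(z)}{K^{*\prime}(z)}
\]
is a $\frac12$-contraction of the closed disc $|y-z|\le r$. Its iterates from $y=z$ are holomorphic in $z$, are real for real $z$, and converge uniformly. Their limit $\sigma:\Omega\to\Omega_r$ is holomorphic, real at real points, and satisfies $\tilde K_O\circ\sigma=K_O$.

\textbf{Step III: comparing the links.} The function $\Delta=K_E-\tilde K_E\circ\sigma$ is holomorphic and bounded by $C$ on $\Omega$. At real points of $\Omega$,
\[
\Delta(x)=(\varphi-\tilde\varphi)(K_O(x)).
\]
For small $\delta$, the ratio $\tilde K_E'/\tilde K_O'$ is uniformly bounded on $[-x_0-1,\ell^*+1]$. So $\tilde\varphi$ is uniformly Lipschitz on the image of this interval under $\tilde K_O$. We may assume that $d=d(M,\tilde M)$ is below a fixed small constant. That image then contains every real point within $d$ of $K_O([-x_0,\ell])$.

Each $x\in I$ equals $g(t)$ for some $t\le T$, so the calculation \eqref{eq:in} gives $|\Delta|\le Cd$ on $I$. Lemma~\ref{lem:two} gives $|\Delta(\ell)|\le Cd^\gamma$, and \eqref{eq:out} completes the proof.
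\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Put $\epsilon_n=n^{-1/2}\log n$, and let $M$ be the true triple. We work on the event $d(M,\hat F)\le\epsilon_n$, whose probability tends to one uniformly. Any set of triples has a $d$-dense sequence, because the observable parts lie in the separable space $C[0,H]\times C[0,T]$.

For part 2, take $N_\delta(M^*)$ from Lemma~\ref{lem:local} with $\gamma/2>\theta(\ell^*/b)-\eta$, and fix a $d$-dense sequence in it. Let $\hat M$ be its first term with $d(\hat M,\hat F)<2\epsilon_n$. Such a term exists on our event, and $|\mu(\hat M)-\mu(M)|\le C(3\epsilon_n)^\gamma$.

For part 1, fix rational $b,B>0$ and rational $\zeta\in(0,\frac12)$. Give each $M^*\in\Ac(b,B)$ the neighborhood of Lemma~\ref{lem:local} with $\gamma=2(1-\zeta)\theta(\ell^*/b)$. Shrink it so that $\gamma\ge2(1-2\zeta)\theta(\ell/b)$ throughout. The pairs $(K_O,\ell)$ form a separable metric space, so countably many of these neighborhoods cover $\Ac(b,B)$. List them, over all rational $b,B,\zeta$, as $N_1,N_2,\dots$, with constants $C_i,\gamma_i$. By continuity of $\theta$, for all real $b,B>0$ and $M\in\Ac(b,B)$,
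\begin{equation}\label{eq:sup}
\sup\{\gamma_i:M\in N_i\}\ge2\theta(\ell/b).
\end{equation}

Fix a $d$-dense sequence in each $N_i$. Let $\hat M_i$ be its first term with $d(\hat M_i,\hat F)<2\epsilon_n$, and put
\[
J_i=\{x\in[0,1]:|x-\mu(\hat M_i)|\le C_i(3\epsilon_n)^{\gamma_i}\}.
\]
If there is no such term, put $J_i=[0,1]$. Let $k\le n$ be the largest index for which $J_1\cap\dots\cap J_k$ is nonempty. Define $\hat\mu$ as the midpoint of this intersection.

We claim that, for each fixed $i$ and all large $n$, $J_i$ contains $\mu(M)$, whether or not $M\in N_i$. If $d(M,N_i)>0$, then $J_i=[0,1]$ once $3\epsilon_n<d(M,N_i)$. If $d(M,N_i)=0$, choose $M^h\in N_i$ with $d(M^h,M)\to0$ as $h\to\infty$. The set $N_i\cup\{M\}$ lies in some $\Mc_j$, so Lemma~\ref{lem:global} gives $\mu(M^h)\to\mu(M)$. Passing to the limit in Lemma~\ref{lem:local} yields
\[
|\mu(\hat M_i)-\mu(M)|\le C_i\,d(\hat M_i,M)^{\gamma_i}\le C_i(3\epsilon_n)^{\gamma_i},
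\]
which proves the claim.

Now fix $i$ with $M\in N_i$. Then $\hat M_i$ exists. For large $n$, all of $J_1,\dots,J_i$ contain $\mu(M)$, so $k\ge i$ and $\hat\mu\in J_i$. Hence $|\hat\mu-\mu(M)|\le2C_i(3\epsilon_n)^{\gamma_i}$. By \eqref{eq:sup}, we may choose $i$ with $\gamma_i/2>\theta(\ell/b)-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Choose $b'>b$ such that $\theta'=\theta(\ell/b')<\theta+\eta$.

\textbf{Step I: a perturbation that is small until time $T$.} The function $\cosh(k\arccos w)$ is holomorphic on $\operatorname{Re}w>0$. Indeed, the two boundary values of $\arccos w$ on $[1,\infty)$ differ only in sign, and $\cosh$ is even. Its modulus is at most $e^{k\pi/2}$ on that half-plane. For real $k\ge1$ and $z\in\Sigma_{b'}$, define
\[
\psi_k(z)=k^{-1}e^{-k\pi/2}e^{-z^2}\cosh\bigl(k\arccos e^{-\pi z/(2b')}\bigr).
\]
Then $|\psi_k(z)|\le Ck^{-1}e^{-(\operatorname{Re}z)^2}$. Since $\pi/2-\arccos=\arcsin$,
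\begin{equation}\label{eq:big}
\psi_k(\ell)\ge ck^{-1}e^{-k\pi\theta'} .
\end{equation}
For $x\le0$, write $e^{-\pi x/(2b')}=\cosh\beta$ with $\beta\ge0$. The last factor of $\psi_k(x)$ is then $\cos k\beta$. Its derivative in $x$ has modulus $\frac{\pi k}{2b'}|\sin k\beta|\coth\beta\le Ck^2$. Therefore
\begin{equation}\label{eq:small}
|\psi_k(x)|+|\psi_k'(x)|\le Cke^{-k\pi/2}(1+|x|)e^{-x^2}\qquad(x\le0).
\end{equation}

\textbf{Step II: realizing it by selection.} Shifting the contour shows that $\FT\psi_k$ and its first two derivatives are bounded by $Ck^{-1}e^{-b'|\xi|}$. Define the real function $m_k$ by $\FT m_k=-i\xi\,\FT\psi_k/\chi$. Use the width condition with $b<b_2<b'$. It shows that $\FT m_k$ and its first two derivatives have $L^1$ norms at most $C/k$. Hence
\[
|m_k(v)|\le\frac{C}{k(1+v^2)},\qquad\int m_k=0,\qquad f*m_k=\psi_k' .
\]

Take a point of $\mathcal O$ and replace each $\nu_i$ by $(1-\delta)\nu_i+\delta Q$, where $Q$ is the standard Cauchy law. For small $\delta>0$ this gives a point $P\in\mathcal O$. Let $P_k$ be obtained from $P$ by adding $m_k(v)\,dv$ to the law in arm $1-a$. For large $k$ we have $|m_k(v)|\,dv\le(1-\Xi^{-1})\delta Q$, so $P_k\in\mathcal P_\Xi$. Since $P_k\to P$, eventually $P_k\in\mathcal O$.

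\textbf{Step III: testing.} Passing from $P$ to $P_k$ changes neither the observational law nor experimental arm $1-a$. It adds $\Pb(A=1-a\mid G=O)\,\psi_k$ to $K_E$. Under $P$, the Cauchy component gives $K_E'(x)\ge c/(1+x^2)$. By \eqref{eq:small}, the chi-squared divergence for one censored experimental observation is at most
\[
\int_{-\infty}^0\frac{\psi_k'(x)^2}{K_E'(x)}\,dx+\frac{\psi_k(0)^2}{1-K_E(0)}\le Ck^2e^{-k\pi}.
\]
Take $k=(\log n+3\log\log n)/\pi$. This bound is $O(1/(n\log n))$, so the total variation distance between the laws of the full samples tends to zero. By \eqref{eq:big}, the two values of $\mu(a)$ differ by at least $cn^{-\theta'}(\log n)^{-1-3\theta'}$, which exceeds $2n^{-\theta-\eta}$ for large $n$. No estimate can be within $n^{-\theta-\eta}$ of both. The two error probabilities therefore sum to at least $1-o(1)$, which proves part 1.

For part 2, fix estimators $\hat\mu_n$. For rational $\eta>0$ and integer $N$, consider the set of points at which
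\[
\Pb\bigl(|\hat\mu_n-\mu(a)|\le n^{-\theta-\eta}\bigr)\ge\tfrac34\qquad\text{for all }n\ge N .
\]
It is closed, because $\mu(a)$ and the law of each finite sample are continuous in total variation. It has empty interior by part 1. Every point described in part 2 lies in one of these countably many sets.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ext}}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
For the first claim, repeat Step II of the previous proof with $\psi_k$ replaced by
\[
k^{-1}e^{-z^2}\prod_{i=1}^m(z-g(t_i)).
\]
This function vanishes at every $g(t_i)$ but not at $\ell$. For large $k$, the points $P$ and $P_k$ thus have the same observed law and different values of $\mu(a)$.

For the second claim, take $J$, $s$ and $\Omega$ from the proof of Lemma~\ref{lem:global}. The function $\varphi-\tilde\varphi$ is bounded by $C$ on the convex domain $\Omega$ and vanishes at the $m$ distinct points $F_O(t_i)\in J$. The interval $J$ has length at most one and stays at distance $2s$ from $\partial\Omega$. Its hyperbolic diameter in $\Omega$ is therefore bounded in terms of $j$. Map $\Omega$ conformally onto the unit disc, sending $F_O(H)$ to $0$. The $m$ zeros go to points of modulus at most some $q=q(j)<1$. Dividing by their Blaschke factors and applying the maximum principle gives $|(\varphi-\tilde\varphi)(F_O(H))|\le Cq^m$, and \eqref{eq:link} completes the proof.
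\end{proof}

\end{document}
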